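# A SHORT PROOF OF FINITE CONVERGENCE FOR THE A-FOREST ITERATION METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Qi's convergence theorem says that the A-forest iteration method, with its subproblems solved exactly, solves the stochastic generalized transportation problem (SGTP) in finitely many steps when the demand distribution functions are continuous. We give a short, self-contained proof. Cutting, connecting and pivoting are shown to be cases of a single move, and one convexity inequality gives both strict descent and optimality at termination. The original description leaves cutting undefined when a subproblem has no minimizer. We show that this can happen, and we cover it by the same move.

## 1. Introduction

The SGTP goes back to the aircraft allocation model of Ferguson and Dantzig [6] of 1956, in which the demands are discrete. Elmaghraby [5] took up continuous demands in 1960. In 1984, Qi [10] extended his forest iteration method [11] to the SGTP. His main result, Theorem 7.2 of [10], is that the extended method is finite when the distribution functions are continuous. Anholcer [1] later treated the problem by a different algorithm. We know of no proof of Qi's theorem other than his own.

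That proof has a separate descent theorem for each of the three iteration techniques. For connecting, it perturbs the current point, applies cutting to the perturbed point, and derives a contradiction for small perturbations. For pivoting, it passes to an auxiliary linear program and appeals to nondegeneracy. The stopping test rests on the optimality conditions of convex programming.

Here a single descent theorem, with a proof of a few lines, serves for all three techniques. The point is that the algorithm need not aim at a minimizer of its subproblem: any cheaper point of the subproblem with a negative entry does equally well. A pivot aims at such a point, and such a point exists whenever the subproblem has no minimizer. The proof uses no perturbation, no duality theorem and no linear programming theory. Graphs are needed only to check that the iterates remain A-forests.

The outline of the argument is classical. Strict descent through finitely many subproblem values, with shrinking supports in between, is used by Qi, and before him by Lawson and Hanson [9, Chapter 23], von Hohenbalken [8] and Wolfe [12]. Showing that the entering variable becomes positive is a standard step in such proofs. Following a descent direction to the boundary is also standard [7], and Disser and Mosis [4] write simplex pivots and Wolfe's steps in a common form. The usual proof for Wolfe's method (see [3] [4]) uses the existence and uniqueness of the subproblem minimizer, and the fact that the entering point preserves independence. These properties can fail for the SGTP, and our descent theorem needs none of them.

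In Sections 2 and 3, we recall the problem and its A-forests. In Section 4, we prove the convexity inequality. In Section 5, we prove the descent theorem and apply it to the three techniques. In Section 6, we state the algorithm, prove the convergence theorem, and compare our statement of the algorithm with the original. Section 7 gives a subproblem with no minimizer. All comments on [10] refer to the 1984 working paper; we have not compared the journal text.

## 2. The Stochastic Generalized Transportation Problem

Let $S\subseteq\{1,\dots,m\}\times\{1,\dots,n\}$ be the set of available cells. Let $\bar S$ consist of $S$ and the **slack cells** $(i,n+1)$, $i=1,\dots,m$. As in [10], we are given resources $a_i>0$, and costs $c_{ij}$ and coefficients $r_{ij}\ne0$ for $(i,j)\in S$. Slack cells have cost zero. For $x\in\mathbf R^{\bar S}$, put

$$(Ax)_i=\sum_{j:\,(i,j)\in\bar S}x_{ij},\qquad (Rx)_j=\sum_{i:\,(i,j)\in S}r_{ij}x_{ij}\qquad(i\le m,\ j\le n).$$

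The demand $\xi_j$ has distribution function $F_j$. The expected cost of surplus and shortage, assumed finite, is

$$\phi_j(t)=q_j^+\,E(t-\xi_j)_+ + q_j^-\,E(\xi_j-t)_+=q_j^+\int_{-\infty}^tF_j+q_j^-\int_t^\infty(1-F_j),$$

where $q_j^++q_j^-\ge0$. The SGTP is

$$\min\ G(x):=cx+\sum_{j=1}^n\phi_j\big((Rx)_j\big)\qquad\text{s.t.}\quad Ax=a,\quad x\ge0. \tag{2.1}$$

Its feasible set is compact.

We assume throughout that every $F_j$ is continuous. Then $\phi_j'=(q_j^++q_j^-)F_j-q_j^-$ exists and is nondecreasing, so $G$ is differentiable and convex. Nothing else about the demands will be used.

## 3. A-Forests

We view a set $f\subseteq\bar S$ as a graph. Its nodes are the rows and the non-slack columns that it meets. A cell $(i,j)\in S$ joins row $i$ to column $j$, and a slack cell is attached to its row only. Call a set of cells **independent** if the corresponding columns of the matrix $\binom{A}{R}$ are linearly independent. The column of a cell is nonzero exactly at the nodes which that cell meets.

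**Definition 3.1** A set of cells meeting every row is an **A-forest** if each of its components is either

- a tree with at most one slack cell, or
- a graph with no slack cell and exactly one loop (cycle), the cells of this loop being independent.

Write $\operatorname{Gr}x$ for the set of cells where $x$ is nonzero. A feasible $x$ is an **A-forest point** if $\operatorname{Gr}x$ is an A-forest. □

These are the component types of [10, Section 4]. Since $x$ determines Qi's triple $(x,Rx;\operatorname{Gr}x)$, we speak of points instead of triples. The graph of a feasible point meets every row, because $a_i>0$. The next lemma is classical (cf. [2, Chapter 21]).

**Lemma 3.2** A set of cells meeting every row is an A-forest if and only if it is independent.

**Proof** Different components involve different nodes, so consider one component, with $p$ nodes. If it has more than $p$ cells, it is dependent and is of neither allowed type. Otherwise it is a spanning tree with at most one further cell, which is a slack cell or closes a loop. A cell that is alone at some node has coefficient zero in every linear relation, so deleting it does not affect independence. Repeated deletion leaves just the loop if there is one, and nothing otherwise. □

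## 4. Base Points and Reduced Costs

For $g\subseteq\bar S$, let

$$L(g)=\{\,y\mid Ay=a,\ \operatorname{Gr}y\subseteq g\,\}.$$

Negative entries are allowed here. Up to an additive constant, minimizing $G$ on $L(g)$ is the subproblem of [10, Section 4]. Within $L(g)$, flow can be shifted in either direction between two cells of $g$ in the same row. Hence

$$x\text{ minimizes }G\text{ on }L(g)\ \Longrightarrow\ \frac{\partial G}{\partial x_{ij}}(x)=\frac{\partial G}{\partial x_{ik}}(x)\quad\text{for all }(i,j),(i,k)\in g. \tag{4.1}$$

**Definition 4.1** A feasible $x$ is a **base point** if it minimizes $G$ on $L(\operatorname{Gr}x)$. At a base point, let $u_i$ be the common value of the partial derivatives at the cells of $\operatorname{Gr}x$ in row $i$. The **reduced costs** are

$$d_{ij}=\frac{\partial G}{\partial x_{ij}}(x)-u_i,\qquad(i,j)\in\bar S.\quad\square$$

Thus $d$ vanishes on $\operatorname{Gr}x$. With $v_j=-\phi_j'((Rx)_j)$, we have $d_{ij}=c_{ij}-u_i-r_{ij}v_j$ on $S$, and $d_{i,n+1}=-u_i$. So $d\ge0$ is exactly Qi's stopping test [10, (6.2) and (6.3)].

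**Lemma 4.2** If $x$ is a base point and $Ay=a$, then

$$G(y)-G(x)\ \ge\ d\cdot y, \tag{4.2}$$

with equality if $Ry=Rx$.

**Proof** We have $\nabla G(x)=d+A^{T}u$, $A(y-x)=0$ and $d\cdot x=0$. Hence $\nabla G(x)\cdot(y-x)=d\cdot y$, and (4.2) is the gradient inequality for the convex function $G$. If $Ry=Rx$, then $G$ is affine on the line through $x$ and $y$, so equality holds. □

## 5. Cutting, Connecting and Pivoting

Let $x$ be feasible and $f=\operatorname{Gr}x$. A **working set** at $x$ is

$$g=\begin{cases}f,&\text{if $x$ is not a base point},\\ f\cup\{e\}\ \text{ for a cell $e$ with } d_e<0,&\text{if $x$ is a base point}.\end{cases}$$

**Definition 5.1** Given a working set $g$, a **target** is a point $y\in L(g)$ with $G(y)<G(x)$ which either minimizes $G$ on $L(g)$ or has a negative entry. The **move** toward $y$ replaces $x$ by

$$x'=x+t(y-x),\qquad t=\max\{\,s\in[0,1]\mid x+s(y-x)\ge0\,\}.\quad\square$$

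Clearly $x'$ is feasible and $\operatorname{Gr}x'\subseteq g$.

**Theorem 5.2 (Descent)** Every move has $G(x')<G(x)$. Moreover, $x'$ is a base point or $\operatorname{Gr}x'\ne g$.

**Proof** If $g=f\cup\{e\}$, then (4.2) gives

$$0>G(y)-G(x)\ge d_e\,y_e,$$

so $y_e>0$. For either kind of working set, therefore, $y$ can be negative only on $f$, where $x$ is positive. Hence $t>0$, and $G(x')\le(1-t)G(x)+tG(y)<G(x)$.

If $y\ge0$, then $x'=y$ minimizes $G$ on $L(g)\supseteq L(\operatorname{Gr}x')$, so it is a base point. Otherwise the move stops when a cell of $g$ at which $y$ is negative reaches zero. □

Now let $x$ be an A-forest point with working set $g$. The iteration techniques are as follows.

**A. Cutting and connecting.** Suppose $g$ is an A-forest. Take any minimizer $y$ of $G$ on $L(g)$, and go from $x$ to the last nonnegative point of the segment $[x,y]$. If there is no minimizer, use any target as $y$. For $g=f$ this is cutting. For $g=f\cup\{e\}$ it is connecting, together with the cutting that follows it.

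**B. Pivoting.** Suppose $g=f\cup\{e\}$ is not an A-forest. By Lemma 3.2, $f$ is independent and $g$ is not. So the linear relations on $g$ are the multiples of one vector $z$ with

$$Az=0,\qquad Rz=0,\qquad \operatorname{Gr}z\subseteq g,\qquad z_e=1. \tag{5.1}$$

Since its row sums vanish, $z$ has a negative entry. Replace $x$ by $x+\theta z$, where $\theta=\max\{s\ge0\mid x+sz\ge0\}$.

**Lemma 5.3** Each technique can be carried out, is a move, and yields an A-forest point.

**Proof** A. The point $x$ does not minimize $G$ on $L(g)$. For $g=f$ this holds by definition, and for $g=f\cup\{e\}$ it follows from (4.1) and $d_e\neq0$. So every minimizer is a target. If there is none, some $y\in L(g)$ has a value below the minimum of $G$ on the compact set of nonnegative points of $L(g)$, and this $y$ is a target. The new graph lies in $g$, so it is independent.

B. Take $s>\theta$ and $y=x+sz$. Then $y$ has a negative entry, and $G(y)-G(x)=s\,d_e<0$ by the equality case of (4.2). So $y$ is a target, and the move toward it ends at $x+\theta z$. The new graph lies in $g$ and omits a cell of $\operatorname{Gr}z$, so it is independent.

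In both cases the new graph is an A-forest by Lemma 3.2. □

## 6. The A-Forest Iteration Algorithm

**Algorithm 6.1 (A-Forest Iteration, after Qi)**

(1) Start from an A-forest point $x$.

(2) While $x$ is not a base point, apply cutting.

(3) If $d\ge0$, stop. Otherwise choose a cell $e$ with $d_e<0$. Apply connecting if $\operatorname{Gr}x\cup\{e\}$ is an A-forest, and pivoting if it is not. Return to (2). □

Qi obtains the starting point by solving the linear program in which $Rx$ is fixed at an estimate. Any A-forest point will do, and the point with all flow in the slack cells is always available. As in [10], the exact solution of a subproblem counts as one step.

**Theorem 6.2 (Convergence Theorem)** Suppose that the distribution functions in (2.1) are continuous. For every starting point in (1) and every choice of entering cells and targets, Algorithm 6.1 stops after finitely many steps at an optimal solution whose graph is an A-forest.

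**Proof** By Lemma 5.3 and Theorem 5.2, the iterates are well defined A-forest points with strictly decreasing costs. Two base points with the same graph have the same cost, so only finitely many iterates are base points. In an infinite run, therefore, all sufficiently late moves would start and end at points that are not base points. By Theorem 5.2, each of these moves would strictly shrink the graph, which is impossible.

So the algorithm stops, at a base point $x$ with $d\ge0$. By (4.2), $G(y)-G(x)\ge d\cdot y\ge0$ for every feasible $y$. □

**Remark 6.3** Two auxiliary results of [10] follow at once. An optimal A-forest point exists [10, Theorem 3.6], since the algorithm finds one. Also, each pass through step (2) takes at most $n$ cuttings [10, Theorem 5.4]. Indeed, an independent set has at most $m+n$ cells, and a feasible $x$ with only $m$ cells is a base point, since then $L(\operatorname{Gr}x)=\{x\}$.

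**Remark 6.4** Our wording differs from that of Algorithm 7.1 of [10] in three places. None of them narrows the theorem.

(a) In [10], a minimizer on $L(g)$ is taken to exist. Whenever it does, our step is the original one. Our extra rule applies only where the original step is undefined.

(b) In [10], the choice between connecting and pivoting is described by a list of component types, and connecting is stated to give an A-forest. We use that property as the criterion, because no other choice can be executed. If $g$ is independent, the pivot equations (5.1) have no solution. If $g$ is dependent, then $G(x+sz)=G(x)+s\,d_e$ is unbounded below, so there is no minimizer for the cutting that would follow connecting.

(c) We do not cut on the graph of a point that is already a base point. In [10], such a cutting would return a base point with the same graph and cost, and step (3) would follow. This does not affect the proof.

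## 7. An Example

The extra rule in Remark 6.4(a) is needed even for the starting point recommended in [10]. Let $m=n=1$, $a_1=r_{11}=1$, $c_{11}=2$, $q_1^+=0$, $q_1^-=1$, and let the demand be uniform on $[0,1]$.

Fixing $Rx$ at the expected demand gives $x=(\tfrac12,\tfrac12)$. Its graph $f$ is a tree with one slack cell. The set $L(f)$ is the line of points $(s,1-s)$, and

$$\frac{d}{ds}\,G(s,1-s)=1+F_1(s)\ge1 .$$

Thus the very first subproblem is unbounded below. Every point of the line with $s<0$ is a target, and the move toward it ends at $(0,1)$. This is a base point with $u_1=0$ and $d_{11}=1$, so the algorithm stops there with the optimal solution.
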